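\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\title{When is double estimation consistent?\\
Characteristic functions with a common Schr\"odinger potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D\"orr, Ebner and Henze test for normality by inserting the empirical
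characteristic function on both sides of the equation $\Delta f=Vf$, where
$V=\Delta\psi/\psi$ and $\psi$ is the standard normal characteristic function.
We ask for which other null distributions this double estimation is consistent.
Equivalently, must independent random vectors $X,Y$ in $\R^d$ have the same law
if $\|X\|^2$ and $\|Y\|^2$ have the same regression on $X+Y$? If $Y$ has a
positive characteristic function, the answer is yes for $d\le2$, and for $d\ge3$
provided that $\PP(\|Y\|\le r)=o(r^{d-2})$. This condition is sharp: in each
dimension $d\ge3$ we construct a counterexample with
$\PP(\|Y\|\le r)=O(r^{d-2})$. For spherically symmetric $Y$ no small ball
condition is needed, and it suffices that $\psi$ and $\Delta\psi$ have no common
zero. This yields affine invariant consistent tests for a large class of
elliptical families.
\end{abstract}

\section{Introduction}

A twice differentiable characteristic function $\psi$ without zeros solves the
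Schr\"odinger equation $\Delta f=Vf$ with potential $V=\Delta\psi/\psi$. For the
standard normal law on $\R^d$ one obtains the harmonic oscillator,
$V(t)=\|t\|^2-d$. D\"orr, Ebner and Henze derived two tests for normality from
this equation, by substituting the empirical characteristic function for $f$
either on the left side only \cite{DEH1} or on both sides \cite{DEH2}; see also
the survey \cite{EH}. Both recipes make sense for any null distribution with
finite second moments. The first always identifies that distribution, since
$\Delta f=\Delta\psi$ makes $f-\psi$ a bounded harmonic function. The second,
called double estimation, works only if no other law has the same potential.
The uniqueness proof in \cite{DEH1} treats square integrable $f$ by means of
creation and annihilation operators. Whether uniqueness is a peculiarity of the
normal law does not seem to have been asked.

To fix notation, let $X$ and $Y$ be independent $d$-variate random vectors with
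$\E\|X\|^2<\infty$ and $\E\|Y\|^2<\infty$, and with characteristic functions $f$
and $\psi$, respectively. To allow for zeros of $\psi$, we write the equation as
\begin{equation}\label{pde}
\psi\,\Delta f=f\,\Delta\psi\quad\text{on }\R^d .
\end{equation}
Since $f\Delta\psi-\psi\Delta f$ equals
$\E[(\|X\|^2-\|Y\|^2)\exp(\ii t^\top(X+Y))]$ at the point $t$, \eqref{pde} is
equivalent to
\begin{equation}\label{regr}
\E\big(\|X\|^2\mid X+Y\big)=\E\big(\|Y\|^2\mid X+Y\big)\quad\text{almost surely}.
\end{equation}
We call the law $\PP^Y$ \emph{determined} if, for each such $X$, \eqref{pde}
implies $\PP^X=\PP^Y$. Quadratic statistics and their regression on the sum are
a classical source of characterizations of particular families, see, e.g.,
\cite{Lu,LM}. In \eqref{regr} the form of the regression is left unspecified,
and a single scalar identity has to identify a $d$-variate law.

For $\psi>0$, the closest earlier work concerns a problem that arose from De
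Giorgi's conjecture: is every \emph{bounded} solution of \eqref{pde} a multiple
of $\psi$? Write $B_R$ for the centered ball of radius $R$. Berestycki,
Caffarelli and Nirenberg \cite{BCN} proved that, for $C^2$-functions $\psi>0$
and $f$ satisfying \eqref{pde},
\begin{equation}\label{bcn}
\int_{B_R}|f|^2\dd t=O(R^2)\ \text{ as }R\to\infty
\quad\Longrightarrow\quad f/\psi\text{ is constant}.
\end{equation}
This settles the case $d\le2$. Bounded counterexamples were found by Ghoussoub
and Gui \cite{GG} for $d\ge7$ and by Barlow \cite{Ba} for $d\ge3$, and Villegas
\cite{Vi} determined all growth rates that may replace $R^2$ in \eqref{bcn}. For
$d\ge3$ these results leave our question open in both directions. An arbitrary
alternative only satisfies $\int_{B_R}|f|^2\dd t=O(R^d)$, and a counterexample
now requires both $\psi$ and $f$ to be positive definite. We shall see that this
requirement can restore uniqueness.

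Section \ref{secpos} proves a Liouville theorem in which, for bounded $f$, the
hypothesis falls on $\psi$ alone. It gives the condition
$\PP(\|Y\|\le r)=o(r^{d-2})$. Section \ref{secsph} treats spherically symmetric
laws. Our main result, Theorem \ref{thmmain} in Section \ref{seccounter}, shows
that $o$ cannot be replaced by $O$ in any dimension $d\ge3$. The consequences
for testing are drawn in Section \ref{sectests}, and Section \ref{secconcl}
lists some open points.

\section{Positive characteristic functions}\label{secpos}

If $\psi>0$ and $h=f/\psi$, then \eqref{pde} reads $\dv(\psi^2\nabla h)=0$. By
the $L^p$-Liouville theorem of Karp \cite{Ka} and Sturm \cite{St}, $h$ is
constant if $\int_{B_R}\psi^2|h|^p\dd t=O(R^2)$ for some $p>1$. We need an
endpoint version for $p=1$, which we obtain from their test function by letting
$p$ decrease to $1$. For a related theorem on integrable $h$, see \cite{Na}.
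Throughout, $c$ and $C$ denote positive constants that may change from line to
line.

\begin{theorem}\label{thmliou}
Let $\psi>0$ and $f$ be $C^2$-functions satisfying \eqref{pde}. Suppose that,
for some $\rho>0$,
\[
\int_{B_R}\psi(\psi+|f|)\dd t=o(R^2),\qquad \int_{B_R}|f|^2\dd t=O(R^\rho)
\qquad\text{as }R\to\infty .
\]
Then $f/\psi$ is constant.
\end{theorem}

\begin{proof}
We may take $f$ real. Suppose that $h=f/\psi$ has $\nabla h(t_0)\ne0$ for some
$t_0$. Subtracting a multiple of $\psi$ from $f$ preserves the hypotheses, so
let $h(t_0)=0$. For $0<\epsilon<1$, put
\[
I_\epsilon(R)=\epsilon\int_{B_R\cap\{h>0\}}\psi^2h^{\epsilon-1}\|\nabla h\|^2\dd t,
\qquad V_\epsilon(R)=\int_{B_R}\psi^2h_+^{1+\epsilon}\dd t .
\]
We use $h$ as a local coordinate near $t_0$. Since
$\epsilon\int_0^{s_0}s^{\epsilon-1}\dd s\to1$, there is $c_0>0$ such that
\begin{equation}\label{flux}
\liminf_{\epsilon\to0}I_\epsilon(R)\ge c_0\quad\text{for each }R\ge\|t_0\|+1 .
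\end{equation}
For such $R$, let $\chi(t)=\min(1,(2-\|t\|/R)_+)$. Test the equation with
$\chi^2((h_++s)^\epsilon-s^\epsilon)$ and let $s\downarrow0$. Monotone and
dominated convergence and the Cauchy--Schwarz inequality give
\begin{align*}
J:=\epsilon\int_{\{h>0\}}\chi^2\psi^2h^{\epsilon-1}\|\nabla h\|^2\dd t
&=-2\int\chi\psi^2h_+^\epsilon\,\nabla h^\top\nabla\chi\dd t\\
&\le\frac2R\Big(\frac{J-I_\epsilon(R)}{\epsilon}\Big)^{1/2}V_\epsilon(2R)^{1/2},
\end{align*}
where the equality shows that $J<\infty$. As
$0<I_\epsilon(R)\le J\le I_\epsilon(2R)$, it follows that
\begin{equation}\label{recur}
\frac1{I_\epsilon(R)}-\frac1{I_\epsilon(2R)}\ge\frac{J-I_\epsilon(R)}{J^2}
\ge\frac{\epsilon R^2}{4V_\epsilon(2R)} .
\end{equation}
Fix $\delta>0$. By H\"older's inequality there is $R_0\ge\|t_0\|+1$, not
depending on $\epsilon$, such that
\[
V_\epsilon(R)=\int_{B_R}(\psi f_+)^{1-\epsilon}(f_+^2)^\epsilon\dd t
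\le\delta^{1-\epsilon}C^\epsilon R^{2+\epsilon\rho},\qquad R\ge R_0 .
\]
Summation of \eqref{recur} over $R=2^jR_0$, $j\ge0$, yields
\[
\frac1{I_\epsilon(R_0)}\ge\frac{\epsilon}{16\,\delta^{1-\epsilon}C^\epsilon}
\sum_{j\ge1}(2^jR_0)^{-\epsilon\rho}\longrightarrow\frac1{16\,\delta\rho\log2}
\quad\text{as }\epsilon\to0 .
\]
For small $\delta$ this contradicts \eqref{flux}.
\end{proof}

\begin{theorem}\label{thmpos}
Suppose that the characteristic function of $Y$ is positive. Then $\PP^Y$ is
determined if $d\le2$, or if $d\ge3$ and
\begin{equation}\label{ball}
\PP(\|Y\|\le r)=o(r^{d-2})\quad\text{as }r\to0 .
\end{equation}
\end{theorem}

\begin{proof}
For $d\le2$, apply \eqref{bcn}. For $d\ge3$, positivity of $\psi$ gives
\[
\int_{B_R}\psi\dd t\le C\int\psi(t){\rm e}^{-\|t\|^2/(2R^2)}\dd t
=CR^d\,\E\,{\rm e}^{-R^2\|Y\|^2/2}
=CR^d\int_0^\infty\PP\Big(\|Y\|\le\frac sR\Big)s\,{\rm e}^{-s^2/2}\dd s ,
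\]
which is $o(R^2)$ by dominated convergence. Since $\psi\le1$ and $|f|\le1$,
Theorem \ref{thmliou} applies. In both cases $f/\psi=f(0)/\psi(0)=1$.
\end{proof}

Condition \eqref{ball} holds, for example, if $\E\|Y\|^{2-d}<\infty$, or if $Y$
has a density that belongs to $L^{d/2}$ near the origin.

\section{Spherically symmetric laws}\label{secsph}

Under spherical symmetry we can drop \eqref{ball} and admit zeros of $\psi$.

\begin{theorem}\label{thmsph}
Let $d\ge2$, and let $Y$ be spherically symmetric. If $\psi$ and $\Delta\psi$
have no common zero, in particular if $\psi>0$, then $\PP^Y$ is determined.
\end{theorem}

\begin{proof}
Let the characteristic function $f$ solve \eqref{pde}, and regard $\psi$ as a
function of $r=\|t\|$. Let $\cY$ be a real spherical harmonic of degree $\ell$
that has unit $L^2$-norm for the uniform law ${\rm d}u$ on the unit sphere. It
suffices to show that the real $C^2$-function
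\[
g(r)=\ii^\ell\int\big(f(ru)-\psi(r)\big)\cY(u)\dd u
\]
vanishes. Put $L=\ell(\ell+d-2)$, $\varrho=r^{d-1}\psi^2$ and
$F=r^{d-1}(\psi g'-g\psi')$, and let $h=g/\psi$ where $\psi\ne0$. There,
\eqref{pde} gives
\begin{equation}\label{ode}
h'=F/\varrho,\qquad F'=L\varrho h/r^2,\qquad\text{and}\qquad h(0)=F(0)=0 .
\end{equation}
Let $r_1\in(0,\infty]$ be the first zero of $\psi$. We first show that $h=0$ on
$(0,r_1)$. This is clear for $\ell=0$. Let $\ell\ge1$ and suppose the contrary.
By \eqref{ode}, $hF=\varrho hh'$ is nondecreasing, hence nonnegative, so $h^2$
is nondecreasing. After a change of sign, $h$ and $F$ are therefore
nondecreasing, and both are positive at some $r_0\in(0,r_1)$. If $r_1<\infty$,
then $\Delta\psi\ne0$ on the sphere of radius $r_1$, and \eqref{pde} forces
$f=0$ there. Thus $F(r_1)=0$, a contradiction.

Now let $r_1=\infty$. By the case $\ell=0$, the average of $\PP^X$ over the
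orthogonal group is $\PP^Y$. Let $n_\ell$ be the dimension of the space of
spherical harmonics of degree $\ell$, and put
$\Xi(O)=n_\ell\int\cY(Ou)\cY(u)\dd u$. With ${\rm d}O$ denoting the Haar
probability measure, Schur's orthogonality relations give
\[
\widetilde f(t):=\int\Xi(O)f(Ot)\dd O=\ii^{-\ell}g(\|t\|)\,\cY(t/\|t\|).
\]
Since $|\Xi|\le n_\ell$, $\widetilde f$ is the Fourier transform of a signed
measure whose total variation measure is at most $n_\ell\PP^Y$. A Gaussian
function has a positive Fourier transform, and so Parseval's identity yields
\begin{equation}\label{dom}
\int_0^\infty h^2\varrho\,{\rm e}^{-r^2/R^2}\dd r
\le n_\ell^2\int_0^\infty\varrho\,{\rm e}^{-r^2/R^2}\dd r,\qquad R>0 .
\end{equation}
If $\int_0^\infty\varrho\dd r<\infty$, then $\widetilde f$ is a square
integrable solution of \eqref{pde} with $\widetilde f(0)=0$, and \eqref{bcn}
gives $\widetilde f=0$. Otherwise, \eqref{dom} and monotonicity imply
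$h\le n_\ell$, whence $F(R)=O(R^d)$. Since $h'F'/F=Lh/r^2$, the Cauchy--Schwarz
inequality then gives
\[
Lh(r_0)\Big(\log\frac R{r_0}\Big)^2
\le\int_{r_0}^Rh'\dd r\int_{r_0}^R\frac{F'}F\dd r=O(\log R).
\]
Both cases are impossible. Hence $g=0$ on $[0,r_1)$.

Finally, suppose that $r_*=\sup\{r:g=0\text{ on }[0,r]\}$ is finite. Then
$F(r_*)=0$ and $g(r)=o((r-r_*)^2)$ as $r\downarrow r_*$. By assumption,
$\psi,\psi',\psi''$ do not all vanish at $r_*$, so $|\psi(r)|$ is of exact order
$(r-r_*)^j$ for some $j\le2$. Thus $h(r_*+)=0$, and \eqref{ode} gives
$|h'(r)|\le C\int_{r_*}^r|h(s)|\dd s$ in a right neighborhood of $r_*$.
Therefore $h=0$ in such a neighborhood, contrary to the definition of $r_*$.
\end{proof}

Theorem \ref{thmsph} covers all square integrable scale mixtures of the standard
normal law, such as multivariate $t$ and Laplace laws. It also covers the
uniform law on the unit ball, for which $\Delta\psi=-\psi-2\psi'/r$ and all
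zeros of $\psi$ are simple. The hypothesis cannot be omitted: if $Y$ is uniform
on the unit sphere, then each $X$ with $\|X\|=1$ satisfies \eqref{regr}.

Positive definiteness of $f$, which entered through \eqref{dom}, is essential.
For the Laplace law $\psi(t)=(1+\|t\|^2)^{-1}$ and $\ell=1$, the equation for
$h$ in \eqref{ode} has a regular singular point at infinity, with exponents $s$
given by $s(s+d-6)=d-1$. For $d\ge7$ they are distinct and at most $2$. The
solution with $h(r)\sim r$ at the origin then yields a second bounded solution
$\psi(t)h(\|t\|)t_1/\|t\|$ of \eqref{pde}, as in the example of \cite{GG}.
Nevertheless, the Laplace law is determined.

\section{Two laws with the same potential}\label{seccounter}

An elementary example shows that, in Theorem \ref{thmpos}, positivity cannot be
weakened to the absence of zeros if $d\ge2$.

\begin{example}\label{exgamma}
Put $s=1-\ii t$. The densities $(x-1){\rm e}^{1-x}$, $x>1$, and
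$\frac12(x-1){\rm e}^{2-x}$, $x>2$, have the zero-free characteristic functions
$\varphi_1(t)={\rm e}^{\ii t}s^{-2}$ and
$\varphi_2(t)=\frac12{\rm e}^{2\ii t}(s^{-1}+s^{-2})$, and
\[
\varphi_1''/\varphi_1=-(1+4s^{-1}+6s^{-2}),\qquad
\varphi_2''/\varphi_2=-(4+4s^{-1}+6s^{-2}).
\]
These potentials differ by a constant. Hence $\varphi_1(t_1)\varphi_2(t_2)$ and
$\varphi_2(t_1)\varphi_1(t_2)$ have the same potential. For $d>2$, append
independent standard normal coordinates.
\end{example}

Our main result is that \eqref{ball} is sharp for positive $\psi$.

\begin{theorem}\label{thmmain}
Let $d\ge3$, and let $N\ge2d+6$ be an integer. There are random vectors $X$ and
$Y$ with mean zero, unit covariance matrix and finite moments of each order less
than $N-d$, such that
\begin{enumerate}
\item[a)] $Y$ has a density, a positive characteristic function, and
$\PP(\|Y\|\le r)=O(r^{d-2})$;
\item[b)] $X$ and $Y$ satisfy \eqref{regr}, but $\PP^X\ne\PP^Y$.
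\end{enumerate}
\end{theorem}

The function $\psi$ will be concentrated on two interlaced periodic grids of
tubes, along which it decays. The function $f$ will be asymptotically periodic,
with opposite signs on the two grids. Producing harmonic functions from two
weakly coupled transient regions is a known device, see \cite{Ba,Gr}. The new
task is to make both Fourier transforms nonnegative. They have poles at the
points of $\Z^d$, which we compute by the Floquet--Bloch decomposition
\cite[Section XIII.16]{RS}. Their strengths are the sum and the difference of
the fluxes through the two grids, and we adjust these fluxes to get the right
signs.

Put $\jp x=(1+\|x\|^2)^{1/2}$, and normalize the Fourier transform by
$u(t)=\int{\rm e}^{\ii t^\top x}\widehat u(x)\dd x$. \emph{Periodic} means
$2\pi\Z^d$-periodic, and $u[k]$ denotes the coefficient of
${\rm e}^{\ii k^\top t}$ in a periodic function $u$. We write $x=k+\theta$ with
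$k\in\Z^d$ and $\theta\in[-\frac12,\frac12)^d$, and we put
$\iota(x)=(-1)^{k_1+\dots+k_d}$. \emph{Symmetric} means invariant under
permutations and sign changes of the coordinates, and $\nabla^ju$ is the array of
derivatives of order $j$. Interior elliptic estimates \cite[Chapters 6 and
8]{GT} are used freely. Let
\[
m=N+d+5,\qquad P=m+d+5,\qquad M=m+4 .
\]

\paragraph{One grid.}
For an integer $s>d$, the function with Fourier transform $\jp x^{-s}$ is
positive, being a mixture of Gaussian functions. Multiply it by the convolution
square of a nonzero, nonnegative radial function in $C_c^\infty(B_{1/4})$. The
result is a radial function $\kappa_s\ge0$ of class $C^{s-d-1}$, supported in
$B_{1/2}$, with $c\jp x^{-s}\le\widehat\kappa_s(x)\le C\jp x^{-s}$.

Let $\tau$ be the $2\pi$-periodization of the density of a sum of $2m$
independent uniform variables on $[-\frac1{2m},\frac1{2m}]$, and define
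\[
\phi(t)=\sum_{i=1}^d\prod_{j\ne i}\tau(t_j)+\sum_{n\in\Z^d}\kappa_P(t+2\pi n),
\qquad p=\phi^M,\qquad A=\{\phi>0\}.
\]
The function $\phi\ge0$ is periodic, symmetric and of class $C^{m+4}$. The set
$A$ is connected. It consists of the points with at least $d-1$ coordinates at
distance less than $1$ from $2\pi\Z$. We have
\begin{equation}\label{phi}
p[k]\ge c\jp k^{-P},\qquad
\Delta\phi/\phi\to\infty\ \text{ uniformly as }\phi\downarrow0 .
\end{equation}
Indeed, $\tau$ has nonnegative Fourier coefficients, so
$p[k]\ge\phi[0]^{M-1}\phi[k]\ge c\,\widehat\kappa_P(k)$. Moreover,
$\tau(s)=c(1-|s|)_+^{2m-1}$ near $\pm1$, so $\tau''/\tau$ is bounded below and
tends to infinity as $\tau\downarrow0$. This gives the second assertion for each
of the products, and the terms $\kappa_P$ vanish where $\phi$ is small.

Consequently $W=\Delta p/p$ satisfies $-C\le W\le C\phi^{-2}$ on $A$. Let
$\|\cdot\|_2$ be the norm of $L^2(A/2\pi\Z^d)$, and let $H_\theta$ be the
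Friedrichs extension of $-(\nabla+\ii\theta)^2+W$ from
$C_c^\infty(A/2\pi\Z^d)$. Integration by parts shows that its form is
\begin{equation}\label{form}
\int_{A/2\pi\Z^d}p^2\,\|(\nabla+\ii\theta)(u/p)\|^2\dd t .
\end{equation}
The form domain does not depend on $\theta$. It lies in $H^1_0$ because
$W\ge-C$, and so $H_\theta$ has compact resolvent. Cutting off where $\phi$ is
small shows that the form domain contains each periodic $C^1$-function with
$|u|\le C\phi^2$ and $\|\nabla u\|\le C\phi$. Let $\lambda(\theta)$ be the lowest
eigenvalue of $H_\theta$, let $\Pi_\theta$ be its eigenprojection, and put
\[
p_\theta=\Pi_\theta p,\qquad
\|u\|_*=\max_{0\le j\le m}\ \sup_A\ \phi^{\,j+3-M}\|\nabla^ju\| .
\]
If $u$ is periodic and $\|u\|_*<\infty$, then its extension by zero is of class
$C^m$, and
\begin{equation}\label{coef}
|u[k]|\le C\jp k^{-m}\|u\|_* .
\end{equation}

\begin{lemma}\label{lemgrid}
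\begin{enumerate}
\item[a)] We have $c\|\theta\|^2\le\lambda(\theta)\le\|\theta\|^2$. There is
$\theta_0\in(0,\frac12)$ such that, for $\|\theta\|\le\theta_0$,
$\lambda(\theta)$ is simple and uniformly separated from the rest of the
spectrum, and $p_\theta$ is nonzero and smooth in $\theta$ as an $L^2$-valued
function.
\item[b)] For $u$ in the domain of $H_\theta$ and $0\le\lambda\le1$, we have
$\|u\|_*\le C\big(\|u\|_2+\|(H_\theta-\lambda)u\|_*\big)$, uniformly in $\theta$
and $\lambda$.
\item[c)] Put $\gamma(x)=p_\theta[k]/(\|p\|_2^2\lambda(\theta))$ if
$0<\|\theta\|\le\theta_0$, and $\gamma(x)=0$ otherwise. Then $\gamma$ is real,
and
\[
|\gamma(x)|\le C\|\theta\|^{-2}\jp x^{-m},\qquad\gamma(x)\ge-C\jp x^{-N}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
a) Since $A$ is connected, \eqref{form} vanishes only if
${\rm e}^{\ii\theta^\top t}u/p$ is constant. For periodic $u\ne0$ this means
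that $\theta=0$ and that $u$ is a multiple of $p$. Thus $\lambda(0)=0$ is simple,
and $\lambda$ is positive elsewhere on the closed cube. The forms are polynomial
in $\theta$, so analytic perturbation theory \cite[Section VII.4]{Kato} gives
the continuity of $\lambda$ and the second assertion. The choice $u=p$ in
\eqref{form} gives $\lambda(\theta)\le\|\theta\|^2$. For the lower bound near
$0$, put $v={\rm e}^{\ii\theta^\top t}p_\theta/p$. Integrate $\partial_jv$ along
the segments from $t\in B_{1/2}$ to $t+2\pi e_j$, which stay in a compact subset
of $A$. This yields
\[
|{\rm e}^{2\pi\ii\theta_j}-1|^2\int_{B_{1/2}}|v|^2\dd t\le C\lambda(\theta),
\]
and the integral has a positive limit as $\theta\to0$.

b) Let $G=(H_\theta-\lambda)u$ and $\|u\|_2+\|G\|_*\le1$. By \eqref{phi}, there
is $\delta>0$ such that $\Delta\phi\ge\phi$ on $\{0<\phi\le\delta\}$. On this
set $W\ge2$, and $\Phi=\phi^{M-3}$ satisfies
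\[
(-\Delta+W-1)\Phi\ge(3\Delta\phi/\phi-1)\Phi\ge\Phi .
\]
Kato's inequality \cite[Theorem X.33]{RS} gives
$(-\Delta+W-1)|u|\le|G|\le\Phi$ in the sense of distributions. By interior
estimates, there is $C_1\ge1$ with $|u|<C_1\Phi$ on $\{\phi\ge\delta\}$. The
function $y=(|u|-C_1\Phi)_+$ belongs to the form domain and vanishes near
$\{\phi\ge\delta\}$. Testing with it gives
$\int(\|\nabla y\|^2+(W-1)y^2)\dd t\le0$. Hence $|u|\le C_1\phi^{M-3}$ on $A$.

On the ball with center $t\in A$ and radius $c\phi(t)$, the function $\phi$ is
comparable to $\phi(t)$. After rescaling this ball to the unit ball, the
coefficients of the equation are bounded in $C^m$, uniformly in $t$, and the
right side has $C^m$-norm $O(\phi(t)^{M-1})$. Schauder estimates now give
$\|\nabla^ju\|\le C\phi^{M-3-j}$ for $j\le m$.

c) The operator $H_\theta$ commutes with $u\mapsto\overline{u(-\cdot)}$, so
$p_\theta[k]$ is real. We have $\|p_\theta-p\|_2\le C\|\theta\|$ and
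\[
(H_\theta-\lambda(\theta))(p_\theta-p)
=2\ii\theta^\top\nabla p+(\lambda(\theta)-\|\theta\|^2)p .
\]
Thus $\|p_\theta-p\|_*\le C\|\theta\|$ by b), and the first bound follows from
\eqref{coef}. By \eqref{phi} and \eqref{coef},
\[
p_\theta[k]\ge c\jp k^{-P}-C\|\theta\|\jp k^{-m}\ge-C'\|\theta\|^2\jp k^{P-2m}.
\]
Since $2m-P=N$, this is the second bound.
\end{proof}

The Bloch transform
$u_\theta(t)=\sum_{n\in\Z^d}{\rm e}^{-\ii\theta^\top(t+2\pi n)}u(t+2\pi n)$ of
$u\in L^2(A)$ satisfies $u_\theta[k]=\widehat u(k+\theta)$. (The symbol
$p_\theta$ keeps its earlier meaning.) This transform is unitary, and it turns
the Friedrichs extension $H$ of $-\Delta+W$ on $L^2(A)$ into the direct integral
of the $H_\theta$. Hence Lemma \ref{lemgrid} a) gives the second inequality in
\begin{equation}\label{trans}
c\Big(\int\jp x^{-d}|\widehat{pv}|\dd x\Big)^2
\le\int\|\theta\|^2|\widehat{pv}|^2\dd x\le C\int p^2\|\nabla v\|^2\dd t,
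\qquad v\in C_c^\infty(\R^d).
\end{equation}
The first is the Cauchy--Schwarz inequality, and it uses $d\ge3$.

\paragraph{Two coupled grids.}
Let $\phi_+=\phi$ and $\phi_-(t)=\phi(t+(\pi,\dots,\pi)^\top)$, and put
$p_\pm=\phi_\pm^M$ and $A_\pm=\{\phi_\pm>0\}$. Both functions are symmetric, and
$A_+\cap A_-=\emptyset$ since $2(d-1)>d$. The above results hold for $A_-$ as
well, with $\gamma$ replaced by $\iota\gamma$ in the definition in c). For
$0<\varepsilon\le1$, put
\[
\eta(t)=\varepsilon{\rm e}^{-\jp t},\quad\sigma=\phi_++\phi_-+\eta,\quad
\omega=\sigma^M,\quad\cL v=\dv(\omega^2\nabla v),\quad
\cE(u,v)=\int\omega^2\nabla u^\top\nabla v\dd t .
\]
We abbreviate $\cE(v,v)$ to $\cE(v)$, and we write $\cD$ for the completion of
the real space $C_c^\infty(\R^d)$ with respect to $\cE$. Since $\omega\ge p_\pm$,
\eqref{trans} and Poincar\'e's inequality show that $\cD$ embeds continuously
into $H^1_{\rm loc}$. They also show that, for compact $K\subset A_+\cup A_-$,
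\begin{equation}\label{loc}
\int_Kv^2\dd t\le C_K\,\cE(v),\quad v\in\cD,\quad
\text{with $C_K$ independent of }\varepsilon .
\end{equation}
Moreover, by \eqref{trans}, $\widehat{p_\pm v}$ is a locally integrable function
for each $v\in\cD$.

Let $\zeta:[0,\infty)\to[0,1]$ be smooth, with $\zeta=0$ on $[0,1]$ and
$\zeta=1$ on $[2,\infty)$, and put
\[
h_*=\zeta(\phi_+/\eta)-\zeta(\phi_-/\eta).
\]
Then $h_*=\pm1$ on $\{\phi_\pm\ge2\eta\}$. Its gradient is $O(1/\eta)$ and is
supported in $\{\sigma\le3\eta\}$. Therefore
$\cE(h_*)\le C\int\eta^{2M-2}\dd t\to0$ as $\varepsilon\to0$.

For $a\in\{0,1\}$, we say that $h$ is \emph{of type $a$} if $h$ is a symmetric
$C^2$-function, $h-ah_*\in\cD$, and $\cL h$ has compact support.

\begin{lemma}\label{lemfourier}
Let $h$ be of type $a$. Then $|h|\le\max(a,\max_{{\rm supp}\,\cL h}|h|)$. The
fluxes $b_\pm(h)=-\int\dv(p_\pm^2\nabla h)\dd t$ exist and satisfy
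\begin{equation}\label{fluxes}
b_+(h)+b_-(h)=-\int\cL h\dd t,\qquad
b_+(h)-b_-(h)=-\int h_*\cL h\dd t-\cE(h,h_*).
\end{equation}
If, in addition, $h\in C^{m+2}$, then
\begin{equation}\label{fourier}
\widehat{\omega h}=a\sum_{k\in\Z^d}(1-\iota(k))\,p[k]\,\delta_k
+\big(b_+(h)+\iota\,b_-(h)\big)\gamma+O(\jp x^{-m}).
\end{equation}
Here $\delta_k$ is the Dirac measure, and the implied constant may depend on $h$
and $\varepsilon$.
\end{lemma}

\begin{proof}
Let $s$ be the asserted bound, and let $v_n\in C_c^\infty$ converge to $h-ah_*$
in $\cD$. The functions $(ah_*+v_n-s)_+$ have compact support and bounded energy,
so $y=(h-s)_+$ lies in $\cD$. Then $\cE(y)=\cE(h,y)=-\int y\,\cL h\dd t=0$, and
$h\le s$. In the same way $h\ge-s$.

Outside a compact set we have $\Delta h+2M\sigma^{-1}\nabla\sigma^\top\nabla h=0$.
Schauder estimates on balls of radius $c\sigma(t)$ therefore give
\begin{equation}\label{der}
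\|\nabla^jh\|\le C\sigma^{-j}\quad\text{on }\R^d
\end{equation}
for $j\le2$, and for $j\le m+2$ if $h\in C^{m+2}$. On $A=A_+$, where
$\sigma=\phi+\eta$, the function $u=p(h-a)$ satisfies $(-\Delta+W)u=G$, with
\[
G=-\frac{\dv(p^2\nabla h)}p
=-\frac{p\,\cL h}{\omega^2}
+\frac{2M\phi^{M-1}}{\sigma}(\phi\nabla\eta-\eta\nabla\phi)^\top\nabla h .
\]
By \eqref{der}, $|G|\le C\eta\phi^{M-3}$. Hence $b_+(h)=\int_ApG\dd t$ exists,
and so does $b_-(h)$. The vector fields $(\omega^2-p_+^2-p_-^2)\nabla h$ and
$(h_*\omega^2-p_+^2+p_-^2)\nabla h$ and their divergences are $O(\eta)$. Thus the
divergences have integral zero, which is \eqref{fluxes}.

Now let $h\in C^{m+2}$. Then $\|\nabla^jG\|\le C\eta\phi^{M-3-j}$ for $j\le m$.
Therefore $\|G_\theta\|_*\le C$, and $G_\theta$ is smooth in $\theta$. Write
$u=p(h-ah_*)+ap(h_*-1)$. The second summand is $O(\eta\phi^2)$ with gradient
$O(\eta\phi)$, so it belongs to the form domain of $H$. Hence $\widehat u$ is a
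locally integrable function. Let $Du=u(\cdot+2\pi e_1)-u$. Since
$|{\rm e}^{2\pi\ii\theta_1}-1|\le2\pi\|\theta\|$, \eqref{trans} shows that
$D(pv_n)=pDv_n$ converges in the form domain of $H$. So $Du$ lies in that domain,
and $H(Du)=DG$. We take Bloch transforms and divide by
${\rm e}^{2\pi\ii\theta_1}-1$ to obtain
\[
\widehat u(k+\theta)=(H_\theta^{-1}G_\theta)[k]\quad\text{almost everywhere}.
\]
For $\|\theta\|>\theta_0$, Lemma \ref{lemgrid} gives
$\|H_\theta^{-1}G_\theta\|_*\le C$. For $\|\theta\|\le\theta_0$, write
$\Pi_\theta G_\theta=b(\theta)p_\theta$. The function $b$ is smooth, and
$b(0)=b_+(h)/\|p\|_2^2$. The reflection $t\mapsto-t$ carries
$H_\theta,p_\theta,G_\theta$ into $H_{-\theta},p_{-\theta},G_{-\theta}$. Hence
$b$ is even, and $b(\theta)-b(0)=O(\lambda(\theta))$. Now
\[
H_\theta^{-1}G_\theta=\frac{b(0)}{\lambda(\theta)}p_\theta
+\frac{b(\theta)-b(0)}{\lambda(\theta)}p_\theta+r_\theta,\qquad
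r_\theta=H_\theta^{-1}\big(G_\theta-b(\theta)p_\theta\big).
\]
The spectral gap gives $\|r_\theta\|_2\le C$, and then $\|r_\theta\|_*\le C$ by
Lemma \ref{lemgrid} b). In view of \eqref{coef},
$\widehat u=b_+(h)\gamma+O(\jp x^{-m})$. Likewise, $p_-(h+a)$ has Fourier
transform $b_-(h)\iota\gamma+O(\jp x^{-m})$. Finally,
\[
\omega h=a(p_+-p_-)+p_+(h-a)+p_-(h+a)+(\omega-p_+-p_-)h .
\]
We have $\|\nabla^j(\omega-p_+-p_-)\|\le C\eta\sigma^{M-1-j}$ for $j\le m$. By
\eqref{der}, the last summand and its derivatives up to order $m$ are
$O(\eta)$, so its Fourier transform is $O(\jp x^{-m})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
\emph{Step 1: a positive function with equal fluxes.} Fix nonnegative symmetric
functions $g_\pm\in C_c^\infty(A_\pm)$ with integral $1$. Let $K$ be the union of
their supports and $\overline B_{1/2}$. Fix a symmetric
$\chi\in C_c^\infty(A_+\cup A_-)$ that equals $1$ near $K$. Let $\varepsilon$ be
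so small that $h_*=\pm1$ near $A_\pm\cap{\rm supp}\,\chi$.

Define $z\in\cD$ by $\cE(z,v)=-\cE(h_*,v)$ for $v\in\cD$, and put $h_1=h_*+z$.
Then $\cE(h_1,v)=0$ for $v\in\cD$, and $\cE(z)\le\cE(h_*)$. By \eqref{loc},
$\int g_\pm h_1\dd t\to\pm1$ as $\varepsilon\to0$. For small $\varepsilon$ there
is thus $s\in[\frac12,2]$ such that $g=g_++sg_-$ satisfies
\begin{equation}\label{balance}
\int gh_1\dd t=0 .
\end{equation}
Define $h_0\in\cD$ by $\cE(h_0,v)=\int gv\dd t$ for $v\in\cD$. Then
$\cL h_0=-g$, and $h_0\in C^{m+2}$ is of type $0$. Testing with its negative part
and using the strong maximum principle, we get $h_0>0$. By \eqref{loc}, interior
estimates near $K$ and Lemma \ref{lemfourier}, both $\cE(h_0)$ and $\sup h_0$
stay bounded as $\varepsilon\to0$. Since
$\cE(h_0,h_*)=-\cE(h_0,z)=-\int gz\dd t$, \eqref{fluxes} and \eqref{balance}
give
\begin{equation}\label{equal}
b_+(h_0)=b_-(h_0)=b_0:=\tfrac12\int g\dd t>0 .
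\end{equation}

\emph{Step 2: two solutions.} For $\Lambda>0$, put
\[
\widetilde h=h_0+\Lambda\kappa_N/\omega,\qquad
q=-\cL\widetilde h/\widetilde h,\qquad\cQ(u,v)=\cE(u,v)-\int quv\dd t .
\]
The function $q\in C^{d+3}$ is supported in $K$. Moreover, $\widetilde h\in\cD$,
and $\cQ(\widetilde h,v)=0$ for $v\in\cD$. Integration by parts gives
$\cQ(v)=\int\omega^2\widetilde h^2\|\nabla(v/\widetilde h)\|^2\dd t$ for
$v\in C_c^\infty$. By Fatou's lemma, the inequality $\ge$ persists on $\cD$.
Hence $\cQ\ge0$ on $\cD$, and its kernel is spanned by $\widetilde h$. By
\eqref{balance},
\[
\int qh_1\widetilde h\dd t=\int gh_1\dd t+\Lambda\,\cE(h_1,\kappa_N/\omega)=0 .
\]
As $\cQ$ is a compact perturbation of $\cE$, the Fredholm alternative provides
$h\in h_1+\cD$ with $\cQ(h,v)=0$ for all $v\in\cD$. By averaging we may take $h$
symmetric. Then $\cL h=-qh$, and $h\in C^{d+4}$ is of type $1$. The functions
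\[
\psi_0=\omega\widetilde h=\omega h_0+\Lambda\kappa_N>0,\qquad f_0=\omega h
\]
satisfy $\psi_0\Delta f_0-f_0\Delta\psi_0=\widetilde h\,\cL h-h\,\cL\widetilde h=0$.

\emph{Step 3: the sign of the flux difference.} We claim that, if $\varepsilon$
is small enough, then
\begin{equation}\label{sign}
b_+(h)-b_-(h)>0\quad\text{for every }\Lambda>0 .
\end{equation}
By \eqref{fluxes}, the left side is $-\cQ(h,h_*)=-\cQ(h)$. Since $\cQ\ge0$ on
$\cD$, the function $h$ minimizes $\cQ$ on $h_*+\cD$. It thus suffices to find
one element of this set at which $\cQ$ is negative. Let
$\beta=\sup_{\varepsilon\le1}\cE(\chi)\in(0,\infty)$ and
$y=1-\chi+\beta\widetilde h$. The product of $h_*$ and a bounded element of $\cD$
lies in $\cD$, as one sees by using uniformly bounded approximations with compact
support. Hence $h_*y\in h_*+\cD$. We have $h_*^2=1$ on $K$, and $y=1+\beta h_0$
near the support of $\nabla h_*$. Since $|h_*|\le1$ and $\cE(h_*)\to0$, the
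bounds on $h_0$ from Step 1 give
\[
\cQ(h_*y)\le\cQ(y)+o(1)\quad\text{as }\varepsilon\to0,\text{ uniformly in }\Lambda .
\]
Now $\cQ(1-\chi)=\cE(\chi)\le\beta$ and
$\cQ(\widetilde h)=\cQ(\chi,\widetilde h)=0$, whereas
$\cQ(1,\widetilde h)=\int\cL\widetilde h\dd t=-\int g\dd t\le-1$. Therefore
$\cQ(y)\le-\beta$, and \eqref{sign} follows. We fix such an $\varepsilon$.

\emph{Step 4: positive definiteness.} By Lemma \ref{lemgrid} c),
$\gamma\ge|\gamma|-C\jp x^{-N}$. In view of \eqref{fourier} and \eqref{equal},
we can fix $\Lambda$ so large that
\begin{equation}\label{psihat}
\widehat\psi_0\ge b_0(1+\iota)|\gamma|+\jp x^{-N}.
\end{equation}
The function $f_0$ need not be of class $C^{m+2}$ on $K$, so we treat $\chi f_0$
separately. For an integer $s>d$, let $\cA_s$ be the set of functions $u$ such
that $\widehat{\xi u}=O(\jp x^{-s})$ for each $\xi\in C_c^\infty$. This set
contains $C^s$, and it is an algebra because
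$\jp\cdot^{-s}*\jp\cdot^{-s}\le C\jp\cdot^{-s}$. By the product rule,
$u\in\cA_s$ belongs to $\cA_{s+1}$ if $\nabla u\in\cA_s$ or if
$\Delta u\in\cA_{s-1}$. We have $\psi_0\in\cA_N$ and
$1/\psi_0,f_0\in\cA_{d+2}$. If $1/\psi_0,f_0\in\cA_s$ and $d+2\le s<N$, then
\[
\nabla(1/\psi_0)=-\psi_0^{-2}\nabla\psi_0\in\cA_s,\qquad
\Delta f_0=f_0\psi_0^{-1}\Delta\psi_0\in\cA_{s-1}.
\]
By induction $f_0\in\cA_N$, and so $\widehat{\chi f_0}=O(\jp x^{-N})$. The
function $(1-\chi)h\in C^{m+2}$ is of type $1$ and has the same fluxes as $h$.
Thus \eqref{fourier} gives
\[
\widehat f_0=\sum_{k\in\Z^d}(1-\iota(k))\,p[k]\,\delta_k
+\big(b_+(h)+\iota\,b_-(h)\big)\gamma+O(\jp x^{-N}).
\]
All terms are real, since $f_0$ is real and even. The atoms are nonnegative.
Where $\iota=1$, the middle term is at least $-C\widehat\psi_0$ by
\eqref{psihat}. Where $\iota=-1$, it is at least $-C\jp x^{-N}$ by \eqref{sign}
and Lemma \ref{lemgrid} c). Hence $\widehat f_0+C_2\widehat\psi_0\ge0$ for some
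$C_2>0$.

Since $\|\theta\|^{-2}$ is integrable on the cube, $\widehat\psi_0$ and
$\widehat f_0+C_2\widehat\psi_0$ are finite measures with moments of each order
less than $N-d$. Let $\PP^Y$ and $\PP^X$ be their normalizations. The
characteristic functions satisfy \eqref{pde}, and the laws differ because only
$\PP^X$ has atoms. The density of $Y$ is $O(\|x\|^{-2})$ near $0$, which
gives a). By symmetry, both laws are centered and have scalar covariance
matrices. These coincide, by \eqref{pde} at $t=0$. A common rescaling completes
the proof.
\end{proof}

The atoms of $X$ cannot be replaced by a density at this threshold. If $X$ and
$Y$ both have densities and a) holds, then $\int_{B_R}\psi\dd t=O(R^2)$, and
$\psi+|f|$ vanishes at infinity. Theorem \ref{thmliou} then shows that
\eqref{regr} implies $\PP^X=\PP^Y$.

\section{Consistency of the tests}\label{sectests}

Let $X_1,X_2,\ldots$ be independent copies of $X$, and let $\psi_n$ be the
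empirical characteristic function of $X_1,\ldots,X_n$. For a weight $w>0$ with
$\int(|\psi|^2+|\Delta\psi|^2)w\dd t<\infty$, put
\[
U_n=n\int\big|\psi(t)\Delta\psi_n(t)-\psi_n(t)\Delta\psi(t)\big|^2w(t)\dd t .
\]
We reject $H_0:\PP^X=\PP^Y$ if $U_n$ exceeds the $(1-\alpha)$-quantile $c_n$ of
its null distribution, where $0<\alpha<1$.

If $Y$ is spherically symmetric with unit covariance matrix and $w$ is radial,
we also consider the hypothesis $H_0'$ that $\PP^X$ is a nonsingular affine image
of $\PP^Y$. Let $\overline X_n$ and $S_n$ be the sample mean and the sample
covariance matrix. Define $U_n'$ like $U_n$, but with $X_j$ replaced by
$Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n)$, and put $U_n'=0$ if $S_n$ is singular.
A nonsingular affine map of the data acts on the $Y_{n,j}$ by a common orthogonal
matrix, so $U_n'$ is affine invariant. For the normal law and
$w(t)=\exp(-a\|t\|^2)/\psi(t)^2$, it is the statistic $U_{n,a}$ of \cite{DEH2}.

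\begin{theorem}
\begin{enumerate}
\item[a)] If $\PP^Y$ is determined, the test of $H_0$ based on $U_n$ is
consistent against each alternative with finite second moments.
\item[b)] Under the conditions of Theorem \ref{thmsph}, the test of $H_0'$ based
on $U_n'$ is consistent against each alternative with a finite nonsingular
covariance matrix.
\item[c)] Let $Y$ be as in Theorem \ref{thmmain}, and let $\alpha'>\alpha$. There
is a fixed alternative, with mean zero, unit covariance matrix and finite fourth
moments, under which $\limsup_{n\to\infty}\PP(U_n>c_n)\le\alpha'$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) We have $|\psi_n|\le1$ and $|\Delta\psi_n|\le n^{-1}\sum_j\|X_j\|^2$. The
strong law of large numbers, Fubini's theorem and dominated convergence give
\[
\frac{U_n}n\longrightarrow\Gamma=\int|\psi\Delta f-f\Delta\psi|^2w\dd t
\quad\text{almost surely}.
\]
Under $H_0$ we have $\Gamma=0$, so $c_n=o(n)$. Under an alternative, $\Gamma>0$.

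b) By invariance, let $X$ be standardized. Then
$n^{-1}\sum_j\|Y_{n,j}-X_j\|^2\to0$ almost surely. Hence the empirical law of the
$Y_{n,j}$ converges to $\PP^X$ weakly and with its second moments. It follows
that $U_n'/n\to\Gamma$ almost surely, and we conclude as in a).

c) Regard $L^2(w)$ as a real Hilbert space, and put
$k_x(t)=(\|x\|^2\psi(t)+\Delta\psi(t)){\rm e}^{\ii t^\top x}$. Then $U_n$ is the
squared norm of $n^{-1/2}\sum_jk_{X_j}$. Let $\mu$ be the second law from Theorem
\ref{thmmain}. Under both $\PP^Y$ and $\mu$, the summands are square integrable
and, by \eqref{pde}, centered. Let $Z_0$ and $Z_1$ be independent centered
Gaussian elements with the corresponding covariances. For samples from
$(1-\delta)\PP^Y+\delta\mu$, the central limit theorem in Hilbert spaces shows
that $U_n$ converges in distribution to
$\|\sqrt{1-\delta}\,Z_0+\sqrt\delta\,Z_1\|^2$. Since $\|Y\|$ is not constant,
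$Z_0$ is not zero. Thus $\|Z_0\|^2$ has a continuous distribution function that
is strictly increasing on $(0,\infty)$, and $c_n$ converges to its
$(1-\alpha)$-quantile. The limiting power therefore tends to $\alpha$ as
$\delta\to0$.
\end{proof}

By the argument in a), the single estimation statistic
$n\int|\Delta\psi_n-\Delta\psi|^2\exp(-a\|t\|^2)\dd t$ detects the alternatives
in c) with probability tending to one.

\section{Conclusions and outlook}\label{secconcl}

The consistency of double estimation does not depend on the special structure of
the harmonic oscillator. It holds for each spherical law for which $\psi$ and
$\Delta\psi$ have no common zero. Among laws with a positive characteristic
function, it holds without exception if and only if $d\le2$, and in higher
dimensions the sharp sufficient small ball rate is $o(r^{d-2})$. Single
estimation needs none of these conditions, so the choice between the two methods
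can decide whether a test is consistent at all.

We do not know whether a law with a positive characteristic function can share
its potential with a different absolutely continuous law. We also have no
complete description of the undetermined laws with complex $\psi$, such as those
of Example \ref{exgamma}. The finite-sample power of $U_n'$ for non-normal
elliptical families has not been studied here.

\begin{thebibliography}{99}
\bibitem{Ba} M.~T. Barlow. On the Liouville property for divergence form
operators. \emph{Canad. J. Math.}, 50:487--496, 1998.
\bibitem{BCN} H.~Berestycki, L.~Caffarelli, and L.~Nirenberg. Further qualitative
properties for elliptic equations in unbounded domains. \emph{Ann. Scuola Norm.
Sup. Pisa Cl. Sci.}, 25:69--94, 1997.
\bibitem{DEH1} P.~D\"orr, B.~Ebner, and N.~Henze. Testing multivariate normality
by zeros of the harmonic oscillator in characteristic function spaces.
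\emph{Scand. J. Stat.}, 48:456--501, 2021. arXiv:1909.12624.
\bibitem{DEH2} P.~D\"orr, B.~Ebner, and N.~Henze. A new test of multivariate
normality by a double estimation in a characterizing PDE. \emph{Metrika},
84:401--427, 2021. arXiv:1911.10955.
\bibitem{EH} B.~Ebner and N.~Henze. Tests for multivariate normality -- a
critical review with emphasis on weighted $L^2$-statistics. \emph{TEST},
29:845--892, 2020.
\bibitem{GG} N.~Ghoussoub and C.~Gui. On a conjecture of De Giorgi and some
related problems. \emph{Math. Ann.}, 311:481--491, 1998.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential
Equations of Second Order}. Springer, 2nd edition, 1983.
\bibitem{Gr} A.~Grigor'yan. Analytic and geometric background of recurrence and
non-explosion of the Brownian motion on Riemannian manifolds. \emph{Bull. Amer.
Math. Soc.}, 36:135--249, 1999.
\bibitem{Ka} L.~Karp. Subharmonic functions on real and complex manifolds.
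\emph{Math. Z.}, 179:535--554, 1982.
\bibitem{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}.
Springer, 2nd edition, 1976.
\bibitem{LM} G.~Letac and H.~Massam. Quadratic and inverse regressions for
Wishart distributions. \emph{Ann. Statist.}, 26:573--595, 1998.
\bibitem{Lu} E.~Lukacs. The stochastic independence of symmetric and homogeneous
linear and quadratic statistics. \emph{Ann. Math. Statist.}, 23:442--449, 1952.
\bibitem{Na} N.~S. Nadirashvili. A theorem of Liouville type on a Riemannian
manifold. \emph{Russian Math. Surveys}, 40(5):235--236, 1985.
\bibitem{RS} M.~Reed and B.~Simon. \emph{Methods of Modern Mathematical Physics},
volumes II and IV. Academic Press, 1975 and 1978.
\bibitem{St} K.-T. Sturm. Analysis on local Dirichlet spaces I. Recurrence,
conservativeness and $L^p$-Liouville properties. \emph{J. Reine Angew. Math.},
456:173--196, 1994.
\bibitem{Vi} S.~Villegas. Sharp Liouville theorems. arXiv:2003.09289, 2020.
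\end{thebibliography}

\end{document}
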